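# Monitored and Averaged Markov Chains: Differential Privacy Without Mixing

Claude

*Autonomous unpublished manuscript*

## Preface

We bound what a Metropolis chain or a Langevin diffusion reveals about one training example when it is observed while it runs. The loss is bounded, and nothing is assumed about convexity, dimension, mixing or running time.

An analyst may interrupt the chain, read a report on its state, and use the report to tune or to stop the run. With $N$ examples and inverse temperature $\beta$, we show that reading $B$ bits in this way costs a privacy loss of order $\frac{\beta}{N}\sqrt{\beta+B}$. This order is optimal up to powers of $\log(1/\delta)$.

We then release the time average of a bounded vector-valued observable, with Gaussian noise of scale $\sigma$. The loss is of order $\frac{\beta}{N}\sqrt{\beta+\sigma^{-2}}$ for runs of any length. For small $\sigma$, a Monte Carlo estimate from a chain that has not converged therefore has the same privacy guarantee as the exact posterior mean, up to a constant.

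## Introduction

Let $\omega=(z_1,\dots,z_N)$ be a sample, $\pi$ a prior probability on a standard Borel space $\Theta$, and $\ell(\theta,z)\in[0,1]$ a loss. The empirical risk is $r(\theta)=\frac1N\sum_i\ell(\theta,z_i)$, and the Gibbs posterior is proportional to $e^{-\beta r}\pi$. Two samples are *neighbours* when they differ in one entry. We write $r',\mathbb P',\mathbb E'$ for the objects attached to a neighbour $\omega'$. An output is $(\varepsilon,\delta)$-*private* if $\mathbb P'(A)\le e^\varepsilon\mathbb P(A)+\delta$ for all neighbours and all events $A$.

An exact draw from the Gibbs posterior is $(2\beta/N,0)$-private (McSherry and Talwar, 2007). In practice one runs a Markov chain instead. A lazy Metropolis step is also $(2\beta/N,0)$-private, so composition (Dwork, Rothblum and Vadhan, 2010) bounds the loss of $n$ steps by a quantity growing at least like $\frac\beta N\sqrt n$. This is of little help for a non-convex risk, where $n$ may have to be exponential in $\beta$.

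Bounds that stop growing with $n$ have been obtained by hiding everything but the last iterate. Following Feldman et al. (2018), this was done for convex losses by Chourasia, Ye and Shokri (2021) and by Altschuler and Talwar (2022). Asoodeh and Diaz (2023), Chien and Li (2025) and Bertazzi et al. (2025) treat non-convex losses under further assumptions.

Chains are seldom used in such secrecy. They are averaged, evaluated along the way, tuned and stopped early. Altschuler and Talwar list both the average iterate and the removal of convexity among their open questions. Bertazzi et al. prove that a noisy ergodic average is private when the averages on neighbouring samples are close, which they deduce from a convergence assumption uniform over all samples. Their bounds for an observed trajectory grow with $n$. We are thus left with the following question: *does a chain that need not mix stay private for all time when it is averaged or monitored?*

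We answer it positively for Metropolis chains and for the Langevin diffusion. Throughout, $\delta\in(0,1]$ and
$$\lambda=\log(e/\delta),\qquad \eta=2\beta/N .$$
Theorem 2.2 covers $k$ adaptive reports carrying $I$ nats in all, together with the final state, and gives
$$\varepsilon=190\,\tfrac{\beta}{N}\,\lambda\sqrt{\beta+I+k+\lambda}.$$
Theorem 3.1 covers the noisy average of an observable with values in the unit ball, and gives
$$\varepsilon=20\,\tfrac{\beta}{N}\sqrt{\lambda(\beta+\sigma^{-2}+\lambda)}.$$
In both bounds, the failure to mix is paid for only once, through the additive term $\beta$.

The proofs rest on three considerations.

- Changing one example moves the wells and the barriers of the chain, and the effect of the barriers is controlled by entropy production. This decomposition and this kind of control are familiar in stochastic thermodynamics (Owen, Gingrich and Horowitz, 2020; Ptaszyński, Aslyamov and Esposito, 2024). We use a bilinear form of it, related to the estimates of Carbonaro and Dragičević (2017).
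- Conditioning on a report pushes the chain away from equilibrium. The total entropy production is then bounded by the work spent plus the information acquired, as in Sagawa and Ueda (2010). Without observations, Harel et al. (2025) used the second law to prove generalization bounds that hold at all times.
- The effects of the wells in successive rounds have to add up in squares. We obtain this by trading a fixed reference level for a local one, against an entropy term. A trade of the same kind underlies the local PAC-Bayesian bounds of Catoni (2007).

Section 1 studies one uninterrupted run. Section 2 deals with monitoring and its lower bounds, and Section 3 with averages. The appendix treats dynamics that use gradients.

Our results have limits. The initial point is drawn from $\pi$, and whatever is revealed about it counts as a report. The proofs use reversibility, so they do not cover unadjusted noisy gradient descent with a fixed step size. We have not tried to optimize the constants.

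We will prove privacy in the form
$$\mathbb P'(A)+\delta\le e^{\varepsilon}\,[\mathbb P(A)+\delta].\tag{0.1}$$
This is $(\varepsilon,(e^\varepsilon-1)\delta)$-privacy, hence $(\varepsilon,\delta)$-privacy when $\varepsilon\le\log2$. With $\delta=1$ it bounds the total variation distance by $2\varepsilon$. Considering $H=(\mathbb 1_A+\delta)/(1+\delta)$, we see that it suffices to show $|\log\mathbb E'H-\log\mathbb EH|\le\varepsilon$ for every function $H$ of the output with values in $[e^{-\lambda},1]$.

We will also use the duality between the Kullback divergence and the log-Laplace transform (Catoni, 2007, Lemma 1.1.3), in the following form. If $w\in[e^{-\lambda},1]$ is random and $Z$ is integrable, the density $w/\mathbb Ew$ is at most $e^\lambda$, and so
$$\mathbb E(wZ)\le\mathbb E(w)\,\bigl[\log\mathbb E(e^{Z})+\lambda\bigr].\tag{0.2}$$

## 1. Perturbing one run

### 1.1. Wells and barriers

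Let $Q$ be a Markov kernel that is reversible with respect to $\pi$ and does not depend on the sample. Let $\alpha\in[0,\beta]$ be an inverse temperature. The lazy Metropolis chain jumps according to
$$J_0(x,dy)=\tfrac12\,e^{-\alpha[r(y)-r(x)]_+}\,Q(x,dy)$$
and otherwise stays in place. Given a neighbouring sample, put
$$U(x)=\alpha[r'(x)-r(x)]+\tfrac\beta N,\qquad W(x,y)=\alpha[r'(x)\vee r'(y)-r(x)\vee r(y)]+\tfrac\beta N .$$
Both functions take values in $[0,\eta]$, and $W$ is symmetric.

For $s\in[0,1]$ define
$$J_s(x,dy)=e^{s[U(x)-W(x,y)]}J_0(x,dy),\qquad r_s=(1-s)r+sr',\qquad m_s=e^{-\alpha r_s}\pi .$$
Then $J_1$ is the jump kernel for $\omega'$, $J_s(x,\Theta)\le\frac12$, and the measure $C_s(dx,dy)=m_s(dx)J_s(x,dy)$ is symmetric.

We now fix $s$, omit it from the notation, and denote derivatives in $s$ by a dot. The transition operator $P=\mathrm{Id}+L$, where $Lh(x)=\int[h(y)-h(x)]J(x,dy)$, is self-adjoint for $\langle f,h\rangle=m(fh)$. Moreover
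$$\dot P=UL-L^W,\qquad L^Wh(x)=\int W(x,y)[h(y)-h(x)]\,J(x,dy).\tag{1.1}$$
Put $\mathcal E(f,h)=\frac12\iint|f(y)-f(x)|\,|h(y)-h(x)|\,dC$. By symmetry,
$$|\langle f,Lh\rangle|\le\mathcal E(f,h),\qquad|\langle f,L^Wh\rangle|\le\eta\,\mathcal E(f,h).$$

### 1.2. Basic inequality

In the rest of this section $f$ and $h$ are bounded and non-negative. Let $\psi(a)=a\log a$ and
$$\mathcal K(a,b)=a\log(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2 .$$
With $\operatorname{Ent}f=P\psi(f)-\psi(Pf)\ge0$, define the entropy production of $f$ weighted by $h$ as
$$\mathcal S_n(f,h)=\langle h,P^n\psi(f)-\psi(P^nf)\rangle=\sum_{i=0}^{n-1}\langle P^{n-1-i}h,\operatorname{Ent}P^if\rangle .$$
It is non-negative, and it is linear and non-decreasing in $h$. For $i+j=n$,
$$\mathcal S_n(f,h)=\mathcal S_i(f,P^jh)+\mathcal S_j(P^if,h).\tag{1.2}$$

Let $\mathbb E_f$ denote integration of the pair $(X,X')$ against $f(x)m(dx)P^n(x,dx')$, and put
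$$D=\log\frac{f(X)}{P^nf(X')}.$$
For any bounded $g\ge0$,
$$P^n\psi(g)(x')-\psi(P^ng(x'))=\min_{u\ge0}\int\mathcal K(g(x),u)\,P^n(x',dx),$$
the minimum being reached at $u=P^ng(x')$. Together with reversibility, this gives, for any constant $c>0$,
$$\mathcal S_n(f,h)=\mathbb E_f[h(X')D],\qquad \mathcal S_n(h,f)=\mathbb E_f\,\mathcal K\bigl(h(X'),P^nh(X)\bigr)\le\mathbb E_f\,\mathcal K(h(X'),c).\tag{1.3}$$
Let $\kappa\ge0$ and $\tilde\kappa>0$ be bounded functions. The choice $g=f\kappa$, $u=\tilde\kappa(x')P^nf(x')$ gives in the same way
$$\mathcal S_n(f\kappa,h)\le\mathbb E_f\Bigl\{h(X')\bigl[\kappa(X)D+\mathcal K(\kappa(X),\tilde\kappa(X'))\bigr]\Bigr\}.\tag{1.4}$$

The lower bound on $\mathcal K$ shows that $\operatorname{Ent}f(x)$ is at least the variance of $\sqrt f$ under $P(x,\cdot)$. Since the chain stays in place with probability at least $\frac12$,
$$\operatorname{Ent}f(x)\ge\tfrac12\int\bigl(\sqrt{f(y)}-\sqrt{f(x)}\bigr)^2J(x,dy).$$
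Symmetrizing, we get
$$\langle h,\operatorname{Ent}f\rangle\ge\tfrac18\iint\bigl(\sqrt{h(y)}+\sqrt{h(x)}\bigr)^2\bigl(\sqrt{f(y)}-\sqrt{f(x)}\bigr)^2dC .$$
The same holds with $f$ and $h$ exchanged. By the Cauchy–Schwarz inequality,
$$\mathcal E(f,h)\le4\sqrt{\langle h,\operatorname{Ent}f\rangle\langle f,\operatorname{Ent}h\rangle}.$$
We apply this to the pairs $(P^if,P^{n-1-i}h)$ and sum, using Cauchy–Schwarz again. As $\langle P^if,LP^{n-1-i}h\rangle$ does not depend on $i$, we obtain the following.

**Lemma 1.1.** *For every $n\ge1$,*
$$n\,|\langle f,LP^{n-1}h\rangle|\le\sum_{i=0}^{n-1}\mathcal E(P^if,P^{n-1-i}h)\le4\sqrt{\mathcal S_n(f,h)\,\mathcal S_n(h,f)} .$$

### 1.3. A non-local bound

Let us bound the response of a run of $n$ steps,
$$\mathcal R_n(f,h)=\Bigl\langle f,\frac{dP^n}{ds}h\Bigr\rangle=\sum_{i=0}^{n-1}\langle P^if,\dot PP^{n-1-i}h\rangle .$$
Fix a reference level $c>0$ and write
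$$\mathcal B=\mathbb E_f\,\mathcal K(h(X'),c),\qquad\mathcal G=\mathcal S_n(f,h+c)+\mathbb E_f[h(X')+c].$$
By Lemma 1.1 and (1.3), the term $L^W$ of (1.1) contributes at most $4\eta\sqrt{\mathcal{BG}}$.

For the term $UL$, put $v=U/\eta\in[0,1]$ and
$$a(i,j)=\langle vP^if,P^jh-c\rangle,\qquad A_n=\sum_{i+j=n}a(i,j).$$
This term contributes $\eta T$, where $T=A_n-A_{n-1}-a(n,0)$. Let
$$a_1(i,j)=i[a(i,j)-a(i-1,j)],\qquad a_2(i,j)=j[a(i,j)-a(i,j-1)],$$
read as zero when $i=0$ or $j=0$ respectively. Collecting coefficients shows that $\sum_{i+j=n}(a_1+a_2)(i,j)=nA_n-(n+1)A_{n-1}$. Hence
$$T=\frac1{n+1}\sum_{i+j=n}(a+a_1+a_2)(i,j)-a(n,0).\tag{1.5}$$
We bound the three kinds of terms for $i+j=n$.

First, by Cauchy–Schwarz,
$$|a(i,j)|\le\mathbb E_f|h(X')-c|\le\sqrt{2\mathcal{BG}}.$$

Second, since $L$ vanishes on constants, $a_1(i,j)=i\langle f,LP^{i-1}\tilde h\rangle$ with $\tilde h=(1-v)c+vP^jh$. We have $0\le\tilde h\le P^j(h+c)$, so $\mathcal S_i(f,\tilde h)\le\mathcal G$ by (1.2). By (1.3) and the convexity of $\mathcal K(\cdot,c)$,
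$$\mathcal S_i(\tilde h,f)\le\langle P^if,\mathcal K(\tilde h,c)\rangle\le\langle P^if,\mathcal K(P^jh,c)\rangle\le\mathcal B .$$
Lemma 1.1 gives $|a_1(i,j)|\le4\sqrt{\mathcal{BG}}$.

Third, $a_2(i,j)=j\langle vP^if,LP^{j-1}h\rangle$, and $\mathcal S_j(h,vP^if)\le\mathcal S_n(h,f)\le\mathcal B$. Apply (1.4) to $P^if$ over $j$ steps with $\tilde\kappa=\frac12$, once with $\kappa=v$ and once with $\kappa=1-v$, and add the results. As $\mathcal K(v,\frac12)+\mathcal K(1-v,\frac12)\le\log2$, we find
$$\mathcal S_j(vP^if,h)\le\mathcal S_j(P^if,h)+\log(2)\,\mathbb E_fh(X')\le\mathcal G .$$
Thus $|a_2(i,j)|\le4\sqrt{\mathcal{BG}}$ as well. Since $12+2\sqrt2\le15$, we have established the following.

**Lemma 1.2.** *For every $n\ge0$ and $c>0$,*
$$|\mathcal R_n(f,h)|\le15\,\eta\,\sqrt{\mathbb E_f\,\mathcal K(h(X'),c)}\ \sqrt{\mathcal S_n(f,h+c)+\mathbb E_f[h(X')+c]} .$$

### 1.4. A local bound

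Lemma 1.2 charges each run for the whole distance between $h$ and a constant. Summed over $k$ runs, it would give a bound linear in $k$. We want instead to compare
$$h_1=h(X')\qquad\text{with}\qquad h_0=P^nh(X),$$
because these are consecutive values of a martingale. To do so we split $f$ into pieces on which $P^nh$ is nearly constant.

Assume that $h\in[e^{-\lambda},1]$. Let $b\in(0,\frac12]$ and $\rho(t)=\frac1{2b}e^{-|t|/b}$. This density has mean zero, and $\int e^t\rho(t)\,dt=(1-b^2)^{-1}\le\frac43$. For $t\in\mathbb R$ put
$$\kappa_t=\rho(t-\log P^nh),\qquad\tilde\kappa_t=\rho(t-\log h).$$
Since $\int\kappa_t\,dt=1$, we have $\mathcal R_n(f,h)=\int\mathcal R_n(f\kappa_t,h)\,dt$. We apply Lemma 1.2 to $f\kappa_t$ with $c=e^t$, and call $\mathcal B_t$ and $\mathcal G_t$ the two quantities under the square roots. By Cauchy–Schwarz,
$$|\mathcal R_n(f,h)|\le15\,\eta\Bigl(\int\mathcal B_t\,dt\Bigr)^{1/2}\Bigl(\int\mathcal G_t\,dt\Bigr)^{1/2}.$$

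Let $p=\mathbb E_fh_0=\mathbb E_fh_1$ and $\mathcal H=\mathbb E_f\,\mathcal K(h_1,h_0)$. The first integral is explicit:
$$\int\mathcal B_t\,dt=\mathcal H+\frac{b^2}{1-b^2}\,p\le\tfrac43(\mathcal H+b^2p).$$
For the second, (1.4) gives
$$\int\mathcal G_t\,dt\le\mathbb E_f\int(h_1+e^t)\Bigl[\kappa_t(X)(1+D)+\mathcal K\bigl(\kappa_t(X),\tilde\kappa_t(X')\bigr)\Bigr]dt .$$
Put $\Delta=|\log(h_1/h_0)|\le\lambda$, so that $\log[\kappa_t(X)/\tilde\kappa_t(X')]\le\Delta/b$. The linear part of $\mathcal K$ contributes
$$\mathbb E_f\int(h_1+e^t)[\tilde\kappa_t(X')-\kappa_t(X)]\,dt=\frac{\mathbb E_f(h_1-h_0)}{1-b^2}=0 .$$
Therefore
$$\int\mathcal G_t\,dt\le\tfrac43\,\mathbb E_f\bigl[(h_0+h_1)(1+D_++\Delta/b)\bigr].$$

It remains to bound the term in $\Delta$, which is the entropy cost of the splitting. Let $\chi=(\sqrt{h_1}-\sqrt{h_0})^2\le\mathcal K(h_1,h_0)$. The geometric mean is at most the logarithmic mean, so $\sqrt{h_0h_1}\,\Delta\le|h_1-h_0|$. Consequently
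$$(h_0+h_1)\Delta=(\chi+2\sqrt{h_0h_1})\Delta\le\lambda\chi+2|h_1-h_0|\le(\lambda+b^{-1})\chi+2b(h_0+h_1).$$
Gathering these estimates gives the local form of Lemma 1.2.

**Proposition 1.3.** *If $h\in[e^{-\lambda},1]$ and $0<b\le\frac12$, then for every $n\ge0$,*
$$|\mathcal R_n(f,h)|\le20\,\eta\,\sqrt{\mathcal H+b^2p}\ \sqrt{6p+\mathbb E_f[(h_0+h_1)D_+]+(b^{-2}+\lambda b^{-1})\,\mathcal H}\,.$$

## 2. Monitored chains

### 2.1. The setting

A *protocol with parameters $(\beta,I,k)$* starts from $\theta_0\sim\pi$ and has $k$ rounds. At round $j$ the analyst chooses, as measurable functions of the earlier reports $Y_{<j}$:

- a number of steps $n_j\ge0$ and a proposal $Q_j$, reversible with respect to $\pi$;
- an inverse temperature $\beta_j\in[\beta_{j-1},\beta]$, where $\beta_0=0$;
- a report channel $g_j(x,y)\gamma_j(dy)$, where $\gamma_j$ is a probability measure and $g_j(\cdot,y)$ is bounded for each $y$.

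The lazy Metropolis chain then makes $n_j$ steps from $\theta_{j-1}$ to $\theta_j$, and $Y_j$ is drawn from $g_j(\theta_j,\cdot)\gamma_j$. The output is $(Y_1,\dots,Y_k,\theta_k)$. We require that, along every sequence of reports,
$$\sum_{j=1}^kI_j\le I,\qquad\text{where}\quad I_j=\log\sup_x\int g_j(x,y)^2\gamma_j(dy).$$

Any report of $B$ bits has $I_j\le B\log2$, with $\gamma_j$ uniform. A report $F(\theta_j)+\sigma\xi$, with $\|F\|\le1$ and $\xi$ standard Gaussian, has $I_j\le\sigma^{-2}$ in any dimension. The analyst stops early by choosing $n_j=0$ from some round on. A randomized analyst is handled by conditioning on her coins.

We interpolate every round as in Section 1.1, with the same $s$, and write $\mathbb E$ for the expectation at this value of $s$. We may assume that the $n_j$ are bounded, since the output with $n_j\wedge n$ in place of $n_j$ converges in total variation as $n\to\infty$. This justifies the differentiations below.

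### 2.2. The entropy budget

Let $u_j$ be the density of $(\theta_{j-1},Y_{<j})$ with respect to $\pi\otimes\gamma_1\otimes\dots\otimes\gamma_{j-1}$. We leave the dependence on the reports implicit. With $f_j=e^{\beta_jr_s}u_j$, reversibility gives
$$u_1=1,\qquad u_{j+1}=g_j\,e^{-\beta_jr_s}P_j^{n_j}f_j .\tag{2.1}$$
In particular $f_j$ is bounded when the reports are fixed. The entropy produced in round $j$ is
$$D_j=\log\frac{f_j(\theta_{j-1})}{P_j^{n_j}f_j(\theta_j)} .$$
By (2.1) the sum telescopes:
$$\sum_jD_j=\sum_j(\beta_j-\beta_{j-1})r_s(\theta_{j-1})-\beta_kr_s(\theta_k)+\sum_j\log g_j(\theta_j,Y_j)-\log u_{k+1}(\theta_k).$$
The terms in $r_s$ add up to at most $\beta$. The products $\prod_{i\le j}g_i(\theta_i,Y_i)e^{-I_i}$ form a supermartingale, so $\mathbb E\prod_jg_j(\theta_j,Y_j)\le e^I$. Finally $\mathbb E[1/u_{k+1}(\theta_k)]\le1$, because $u_{k+1}$ is the density of the output with respect to a probability measure.

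We also need the negative parts of the $D_j$. Given $\theta_j,\dots,\theta_k$ and all the reports, the Markov property shows that $\theta_{j-1}$ has law
$$\frac{f_j(x)\,P_j^{n_j}(\theta_j,dx)}{P_j^{n_j}f_j(\theta_j)}.$$
The conditional mean of $e^{-D_j}$ is thus at most $1$, as in the fluctuation theorem of Seifert (2005), and that of $e^{(D_j)_-}$ is at most $2$. Integrating out $\theta_0,\theta_1,\dots$ in this order gives $\mathbb E\exp\sum_j(D_j)_-\le2^k$.

Hölder's inequality, with two factors and then with three, now yields the following.

**Lemma 2.1.** *For every $s\in[0,1]$,*
$$\mathbb E\exp\Bigl(\tfrac12\sum_jD_j\Bigr)\le e^{(\beta+I)/2},\qquad\mathbb E\exp\Bigl(\tfrac13\sum_j(D_j)_+\Bigr)\le e^{(\beta+I+k)/3}.$$

### 2.3. The privacy bound

Let $H\in[e^{-\lambda},1]$ be a function of the output and $q=\mathbb EH$. Put
$$G_j^-=\mathbb E(H\mid\theta_{j-1},Y_{<j}),\qquad G_j^+=\mathbb E(H\mid\theta_j,Y_{<j})=h^{(j)}(\theta_j).$$
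The product rule gives
$$\dot q=\sum_{j=1}^k\int\mathcal R_{n_j}(f_j,h^{(j)})\,d\gamma_1\cdots d\gamma_{j-1}.\tag{2.2}$$
Integrating $\mathbb E_{f_j}$ against $\gamma_1\cdots\gamma_{j-1}$ gives the expectation $\mathbb E$. The variables $h_0,h_1,D$ of Proposition 1.3 then become $G_j^-,G_j^+,D_j$.

The sequence $G_1^-,G_1^+,G_2^-,\dots,G_k^+,H$ is a martingale of mean $q$, along which $\mathbb E\psi$ is non-decreasing. Therefore
$$\sum_j\mathbb E\,\mathcal K(G_j^+,G_j^-)=\sum_j\mathbb E[\psi(G_j^+)-\psi(G_j^-)]\le\mathbb E\psi(H)-\psi(q)\le\lambda q.\tag{2.3}$$
Let $G^*$ be the maximum of this martingale. Doob's inequality $\mathbb P(G^*\ge t)\le q/t$ gives $\mathbb EG^*\le q+q\log(1/q)\le2\lambda q$. By (0.2) and Lemma 2.1,
$$\sum_j\mathbb E[(G_j^-+G_j^+)(D_j)_+]\le2\,\mathbb E\Bigl[G^*\sum_j(D_j)_+\Bigr]\le4\lambda q\,(\beta+I+k+3\lambda).$$

Let us choose $b=\frac12\sqrt{\lambda/(k+\lambda)}$. Then $kb^2\le\lambda/4$ and, as $\lambda\ge1$, $b^{-2}+\lambda b^{-1}\le6(k+\lambda)$. We insert Proposition 1.3 in (2.2) and apply Cauchy–Schwarz jointly in $j$ and in the reports:
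$$|\dot q|\le20\,\eta\sqrt{\tfrac54\lambda q}\ \sqrt{6kq+4\lambda q(\beta+I+k+3\lambda)+6\lambda q(k+\lambda)} .$$
The last radicand is at most $18\lambda q(\beta+I+k+\lambda)$. Hence
$$|\dot q|\le95\,\eta\,\lambda\,q\sqrt{\beta+I+k+\lambda}.$$
Integrating $\dot q/q$ over $s\in[0,1]$ proves our first main result.

**Theorem 2.2.** *For any prior, any loss with values in $[0,1]$ and any $\delta\in(0,1]$, the output of a protocol with parameters $(\beta,I,k)$ satisfies (0.1) with*
$$\varepsilon=190\,\frac\beta N\,\lambda\,\sqrt{\beta+I+k+\lambda},\qquad\lambda=\log(e/\delta),$$
*whatever the numbers of steps $n_j$.*

For instance, one chain may answer $k$ adaptively chosen binary prediction queries. Once $k\ge\beta$, the bound has the order $\frac\beta N\sqrt k$ that composition gives for $k$ independent exact draws, up to powers of $\lambda$.

The theorem also covers reports that use the sample directly, such as a noisy training error, provided the budget $I$ holds for every sample. One first changes the sample in the chain, keeping the channels fixed. One then changes it in the channels, which is an ordinary adaptive composition.

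Suppose now that the $z_i$ are i.i.d., and let $R(\theta)=\mathbb E\ell(\theta,z_1)$. Exchanging $z_i$ with an independent copy shows, as usual, that the expected generalization gap is at most the largest total variation distance between neighbouring outputs. We take $\delta=1$.

**Corollary 2.3.** *Any estimator $\widehat\theta$ computed from the output satisfies*
$$\bigl|\mathbb E[R(\widehat\theta)-r(\widehat\theta)]\bigr|\le380\,\frac\beta N\sqrt{\beta+I+k+1}.$$

### 2.4. Lower bounds

Neither $\beta$ nor $I$ can be removed from under the square root. Both can be spent to place the chain at a known point, after which its speed can be measured.

**Proposition 2.4.** *Let $0<\beta\le N$, $I\ge\log2$ and $\beta\vee I\ge3$. There exist a prior, a loss and a protocol with parameters $(\beta,I,2)$ such that $(\varepsilon,\delta)$-privacy with $\delta\le\beta/(3200N)$ implies*
$$\sinh\varepsilon\ge\frac{\beta}{400N}\sqrt{\beta\vee I}.$$

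*Proof.* Let $d=\lfloor(\beta\vee I)/\log2\rfloor$, so that $d\ge4$ and $d\ge\beta\vee I$. Let $\tau=\beta/N$ and $\Theta=\{0,1\}^d\cup\{*\}$. Examples are bits, with $\ell(*,z)=1$ and, on the cube, $\ell(x,z)=z\,\mathbb 1(\sum_ix_i\text{ is odd})$. The sample $\omega$ contains only zeros, and $\omega'$ contains a single one. Both rounds use the inverse temperature $\beta$.

*First round.* If $I\ge\beta$, take $\pi$ uniform on the cube, $n_1=0$ and $Y_1=\theta_1$, and let $E$ be the sure event.

If $I<\beta$, take $\pi(*)=\frac12$ and $\pi(x)=2^{-d-1}$. Let $Q_1(0,*)=1$ and $Q_1(*,0)=2^{-d}$, with no other moves. The pair $\{*,0\}$ has prior mass above $\frac12$. Since $e^{-\beta}\le2^{-d}$, equilibrium on this pair gives at least half of that mass to $0$. For large $n_1$, the event $E=\{\theta_1=0\}$ therefore has probability at least $\frac14$. Report $Y_1=\mathbb 1_E$.

In both cases $\mathbb P(E)=\mathbb P'(E)\ge\frac14$, and on $E$ the output determines $\theta_1$.

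*Second round.* Make $d$ steps, proposing on the cube to flip a uniformly chosen coordinate, and proposing no move from $*$. The report is empty. Condition on a starting vertex $\theta_1$, and let $Z$ be its Hamming distance to $\theta_2$.

Under $\omega$, each step moves with probability $\frac12$. Under $\omega'$, this probability drops to $e^{-\tau}/2$ at even vertices. After any step, the chain is at an even vertex with probability at least $\frac12$. The numbers of moves can thus be coupled so that $M'\le M\le d$ and
$$\mathbb E(M-M')\ge(d-1)(1-e^{-\tau})/4\ge3d\tau/32 .$$
Every move changes the parity, so these numbers are independent of the coordinates flipped. After $i$ moves, the mean distance is $\frac d2[1-(1-2/d)^i]$. For $i\le d$, its increments are at least $(1-2/d)^d\ge\frac1{16}$.

Writing $\mu$ for the mean of $Z$ under $\omega$, we deduce that its mean under $\omega'$ is at most $\mu-d\tau/200$. Under $\omega$, $Z$ is a function of $d$ independent steps with differences at most $2$, so its variance is at most $d$.

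*Conclusion.* The statistic $V=\mathbb 1_E(\mu-Z)$ is a function of the output, with $|V|\le d$ and $\mathbb EV_+=\mathbb EV_-\le\mathbb P(E)\sqrt d/2$. Applying privacy to $V_+$ and $V_-$, we get
$$\mathbb P(E)\frac{d\tau}{200}\le\mathbb E'V\le e^\varepsilon\mathbb EV_+-e^{-\varepsilon}\mathbb EV_-+2\delta d\le\mathbb P(E)\sqrt d\,\sinh\varepsilon+2\delta d .$$
Thus $\sinh\varepsilon\ge\sqrt d\,(\tau/200-8\delta)\ge\tau\sqrt d/400$. $\square$

When the reports have $B$ bits in all and at least one bit each, $k\le B$ and $I\le B\log2$. Theorem 2.2 and Proposition 2.4 then match, for $\varepsilon\le\log 2$, at the order $\frac\beta N\sqrt{\beta+B}$, up to powers of $\lambda$. Letting $I$ grow also shows that no dimension-free bound can hold for the release of two complete states.

We have not determined the best power of $\lambda$. Nor have we decided whether the term $k$ is needed when each report carries much less than one bit. The next section removes it in an important case.

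## 3. Time averages

Let $\theta_0\sim\pi,\theta_1,\dots,\theta_n$ now be consecutive states of one lazy Metropolis chain at inverse temperature $\beta$. Let $F$ be a measurable map from $\Theta$ to the unit ball of a Euclidean space. We release
$$Y=\overline F+\sigma\xi,\qquad\overline F=\sum_{t=1}^nw_tF(\theta_t),$$
where $\xi$ is standard Gaussian and the weights satisfy $0\le w_1\le\dots\le w_n$ and $\sum_tw_t=1$. Put $\nu=nw_n\ge1$. The plain average has $\nu=1$, and discarding a burn-in of at most half the run gives $\nu\le2$.

We spread the noise over time, as in the Gaussian observation process of stochastic localization (El Alaoui and Montanari, 2022). With independent standard Gaussian vectors $\xi_t$, let
$$Y_t=\sigma^{-1}\sqrt{w_t}\,F(\theta_t)+\xi_t .$$
Then $\sigma\sum_t\sqrt{w_t}\,Y_t$ has the law of $Y$. These reports define a protocol with $n$ rounds of one step and $I=\sigma^{-2}$. Let $H=H(Y)\in[e^{-\lambda},1]$. Following (1.1), we split (2.2) as $\dot q=T_U-T_W$.

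For the barriers, (1.3), (0.2) and Lemma 2.1 give
$$\sum_t\int\mathcal S_1(f_t,h^{(t)})\,d\gamma_1\cdots d\gamma_{t-1}=\sum_t\mathbb E(G_t^+D_t)=\mathbb E\Bigl(H\sum_tD_t\Bigr)\le q(\beta+\sigma^{-2}+2\lambda).$$
By (1.3) and (2.3), the corresponding sum of the $\mathcal S_1(h^{(t)},f_t)$ is at most $\lambda q$. Lemma 1.1 and Cauchy–Schwarz then yield
$$|T_W|\le4\eta q\sqrt{\lambda(\beta+\sigma^{-2}+2\lambda)},$$
in which the number of rounds does not appear.

For the wells, we have
$$T_U=\sum_t\mathbb E\Bigl\{U(\theta_{t-1})\bigl[Ph^{(t)}(\theta_{t-1})-h^{(t)}(\theta_{t-1})\bigr]\Bigr\}.$$
The second term in the bracket describes a chain whose step $t$ is replaced by a pause. As the kernel does not change with time, the path of this chain can be realized as
$$(\theta_0,\dots,\theta_{t-1},\theta_{t-1},\theta_t,\dots,\theta_{n-1}).$$
Let $\overline F_t$ be the weighted average along this path, and let $\Gamma(a)=\mathbb EH(a+\sigma\xi)$. Then
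$$T_U=\sum_t\mathbb E\bigl\{U(\theta_{t-1})[\Gamma(\overline F)-\Gamma(\overline F_t)]\bigr\}.$$

A pause has little effect on an average. Indeed, summation by parts gives
$$\|\overline F-\overline F_t\|=\Bigl\|\sum_{i=t}^nw_i[F(\theta_i)-F(\theta_{i-1})]\Bigr\|\le2w_n .$$
Since $\sigma\nabla\Gamma(a)=\mathbb E[\xi H(a+\sigma\xi)]$, inequality (0.2) applied to linear functions of $\xi$ shows that $\|\nabla\log\Gamma\|\le\sqrt{2\lambda}/\sigma$. The logarithmic mean is at most the arithmetic mean, so
$$|\Gamma(\overline F)-\Gamma(\overline F_t)|\le\sigma^{-1}w_n\sqrt{2\lambda}\,[\Gamma(\overline F)+\Gamma(\overline F_t)].$$
By laziness $h^{(t)}\le2Ph^{(t)}$, whence $\mathbb E\Gamma(\overline F_t)\le2\,\mathbb E\Gamma(\overline F)=2q$. Summing over $t$ gives
$$|T_U|\le3\eta q\,\nu\sigma^{-1}\sqrt{2\lambda}.$$

Altogether, $|\dot q|\le7\sqrt2\,\eta q\sqrt{\lambda(\beta+\nu^2\sigma^{-2}+\lambda)}$. Integrating in $s$ proves our second main result.

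**Theorem 3.1.** *For any prior, any proposal reversible with respect to it, any loss with values in $[0,1]$, any $n\ge1$ and any $\delta\in(0,1]$, the noisy average $Y$ satisfies (0.1) with*
$$\varepsilon=20\,\frac\beta N\sqrt{\lambda\,(\beta+\nu^2\sigma^{-2}+\lambda)},\qquad\lambda=\log(e/\delta).$$

When $\nu\le2$ and $\sigma^{-2}\ge\beta+\lambda$, this is of order $\beta\sqrt\lambda/(N\sigma)$. That is the usual bound for adding the same noise to the exact posterior mean.

The dependence on $\sigma$ cannot be improved. Take $\pi$ uniform on $\{-1,1\}$, $Q(x,\cdot)=\pi$, $F(\theta)=\theta$, $r=0$ and $r'=\frac1N\mathbb 1_{\{-1\}}$. As $n\to\infty$, the two noisy plain averages converge to Gaussian laws of variance $\sigma^2$ with means $0$ and $\tanh(\beta/2N)$. For $\beta\le N$, their total variation distance is of order $1\wedge\beta/(N\sigma)$.

As a numerical example, take $N=10^6$, $\beta=100$, $\sigma=0.1$, $\nu=1$ and $\delta=10^{-6}$. Theorem 3.1 gives $\varepsilon\le0.113$ for runs of every length. The leading term $\eta\sqrt{2n\log(1/\delta)}$ of step-by-step composition passes this value before $12\,000$ steps, and exceeds $10$ at $n=10^8$.

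## Appendix: Dynamics that use gradients

### A.1. Data-dependent proposals

The proofs use only the properties of $U$, $W$, $J_s$ and $m_s$ listed in Section 1.1. Consider a lazy Metropolis–Hastings chain whose proposal density changes by a factor between $e^{-\zeta}$ and $e^{\zeta}$ from a sample to a neighbour. Its symmetric measure $C$ then changes by a factor between $e^{-\beta/N-\zeta}$ and $e^{\beta/N+\zeta}$. These properties therefore hold with $\eta=2(\beta/N+\zeta)$, the bound $J_s(x,\Theta)\le\frac12$ now following from Hölder's inequality.

For example, let $\pi$ be uniform on a bounded open set, and suppose that $\|\nabla_\theta\ell\|\le M$. Propose a Gaussian point with mean $x-\tau\alpha\nabla r(x)$ and covariance $2\tau\,\mathrm{Id}$, and reject all moves longer than $\varrho$. Expanding the square in the Gaussian density shows that we may take $\zeta=\beta M(\varrho+\tau\beta M)/N$.

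**Corollary A.1.** *Theorems 2.2 and 3.1 hold for this lazy Metropolis-adjusted Langevin algorithm, with $\varepsilon$ multiplied by $1+M(\varrho+\tau\beta M)$.*

### A.2. The Langevin diffusion

Let $\pi$ be the standard Gaussian measure on $\mathbb R^d$, and let each $\ell(\cdot,z)$ be smooth with bounded gradient. Consider
$$d\theta_t=-[\theta_t+\alpha\nabla r(\theta_t)]\,dt+\sqrt2\,dB_t,\qquad\theta_0\sim\pi,$$
with generator $\mathcal L$. We use two classical facts.

- The space $C_c^\infty$ is a core for $\mathcal L$ in $L^2(m)$, where $m=e^{-\alpha r}\pi$ (Bakry, Gentil and Ledoux, 2014, Section 3.2).
- If contractions $P_\tau$ satisfy $\tau^{-1}(P_\tau u-u)\to\mathcal Lu$ on a core, then $P_\tau^{\lfloor t/\tau\rfloor}\to e^{t\mathcal L}$ strongly, locally uniformly in $t$ (Ethier and Kurtz, 1986, Chapter 1, Theorem 6.5).

Let $Q_\tau(x,\cdot)$ be the law of $x'=e^{-2\tau}x+\sqrt{1-e^{-4\tau}}\,\xi$. This kernel is reversible with respect to $\pi$. Let $P_\tau$ be the associated lazy Metropolis kernel. For $u\in C_c^\infty$,
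$$\frac{P_\tau u-u}{\tau}(x)=\frac{Q_\tau u-u}{2\tau}(x)-\frac1{2\tau}\,\mathbb E\Bigl\{[u(x')-u(x)]\bigl(1-e^{-\alpha[r(x')-r(x)]_+}\bigr)\Bigr\}.$$
As $\tau\to0$, this is dominated by a multiple of $1+\|x\|^2$ and converges pointwise to
$$\Delta u-x\cdot\nabla u-2\alpha\,\mathbb E[(\xi\cdot\nabla u)(\xi\cdot\nabla r)_+]=\mathcal Lu .$$
Hence $P_\tau^{\lfloor t/\tau\rfloor}\to e^{t\mathcal L}$ strongly in $L^2(m)$, and by density in $L^1(m)$.

In a protocol whose rounds last for times $t_j$, take $n_j=\lfloor t_j/\tau\rfloor$. Induction in (2.1) and dominated convergence show that the densities $u_j$ converge in $L^1$. The output therefore converges in total variation.

Consider next the plain average over $\lfloor T/\tau\rfloor$ steps. Its mixed moments are time averages of bounded expressions $\pi(P_\tau^{n_1}F_{i_1}P_\tau^{n_2}F_{i_2}\cdots1)$, where the coordinates $F_i$ act by multiplication. They converge to the moments of $\frac1T\int_0^TF(\theta_t)\,dt$. These vectors are bounded, so they converge in law. After Gaussian noise is added, the probability of every event converges.

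Inequality (0.1) passes to both limits, since its constants do not depend on $\tau$.

**Corollary A.2.** *Theorem 2.2 holds for the Langevin diffusion, with rounds of arbitrary adaptive durations. Theorem 3.1 holds with $\nu=1$ for $\frac1T\int_0^TF(\theta_t)\,dt+\sigma\xi$ and every $T>0$. The bounds depend neither on the dimension nor on the size of the gradients.*
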